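# Can Class Balance Replace Set-Level Selection? Independent Strata in Arbitrary Linear Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Class balance is the cheapest repair for the redundancy of per-point data scores: fix some classes and draw from each one independently. It works when the features fall into modes and the classes name those modes. We ask how well it can work when there are no modes, the classes are ours to design, and the targets are arbitrary. For least squares in dimension $d$, sampling by one per-point score needs $\Theta(d\log d)$ points in the worst case, while set-level selection needs $\Theta(d)$. We prove that **class balance closes almost all of this gap in every geometry, and cannot close all of it**.

*The upper bound* holds for every feature matrix. Independent draws from suitable classes, built without seeing any target, reach excess risk $\varepsilon\cdot\mathrm{OPT}$ with $O(d(\log\log d)^4+d/\varepsilon)$ points.

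*The lower bounds* hold for every estimator. Some pools require $\Omega(d\log^*d)$ points whatever classes, quotas and scores are used. If sampling rates must stay within a polylogarithmic factor of the leverage scores, the requirement rises to $d\log d/(\log\log d)^{O(1)}$.

*The limits* are these: our classes may overlap, the construction is not efficient, and the order of the overhead between $\log^*d$ and $(\log\log d)^4$ is left open.

## 1 Introduction

Bai and Zhi (2026) show that a fixed per-point score wastes its budget on modes that are already covered. Balancing the same score across classes repairs the loss when the classes are the modes. Otherwise they recommend set-level selection, in which each pick depends on the earlier ones. Their theory assumes orthogonal or nearly orthogonal modes, and a target aligned with them.

This leaves the general question open. When the available labels fail, would better classes have worked, or is dependence between the picks indispensable? The same question arises in active regression. For univariate polynomials, one independent draw from each of $O(d)$ intervals is optimal (Chen et al., 2016), and Chen and Price (2019) remark that such a partition may not exist for other linear families.

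We answer the question for least squares, with no assumption on features or targets. The table gives the worst-case budget for risk at most $2\,\mathrm{OPT}$ with constant probability.

| selection rule | budget | source |
|---|---|---|
| i.i.d. draws by one per-point score | $\Theta(d\log d)$ | known |
| balanced, rates close to leverage | $d\log d/(\log\log d)^{O(1)}$ | Theorem 3 |
| balanced, unrestricted | $O(d(\log\log d)^4)$ and $\Omega(d\log^*d)$ | Theorems 1, 2 |
| set-level | $\Theta(d)$ | Chen and Price (2019) |

**Contributions.**

- **Good classes always exist (Theorem 1).** To our knowledge, this is the first $o(d\log d)$ bound for independent draws on arbitrary pools.
- **Dependence is necessary for the optimal budget (Theorem 2).** No choice of classes attains $O(d)$.
- **Proportional classes barely help (Theorem 3).** The partition considered by Chen and Price does not exist in general. A substantial gain requires heavy oversampling of rare classes.

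**Roadmap.** §2 defines balanced rules. §3 states the results and derives Theorem 1 from three propositions. §4 discusses earlier work. The appendices contain all remaining proofs.

## 2 Balance is a product distribution

*Purpose of this section.* We isolate the feature that separates balancing from set-level selection, namely that no draw reacts to another.

A **pool** is a matrix $\Phi\in\mathbb R^{n\times d}$ of rank $d$, with one row $\varphi_p$ per point $p$. The targets $y\in\mathbb R^n$ are arbitrary, fixed in advance, and revealed only at selected points. The risk is $\mathcal R(\theta)=|\Phi\theta-y|^2$, and its minimum is $\mathrm{OPT}$. The leverage of $p$ is $\omega(p)=\varphi_p^\top(\Phi^\top\Phi)^{-1}\varphi_p$.

**Definition 1 (balanced rule).** A balanced rule with budget $m$ is a list of distributions $\nu_1,\dots,\nu_m$ on the pool, determined by $\Phi$. It draws one point from each, independently. Its **inflation** is the least $D$ with $\sum_j\nu_j\le D\omega$. An estimator may use $\Phi$, the drawn points, their targets and its own random bits.

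The definition includes any labels with any quotas, with draws made with replacement in proportion to any within-class score. A single class gives per-point sampling. A rule whose total sampling rates are proportional to leverage has inflation $m/d$.

**Normal form.** For the upper bound, discard zero rows and change basis so that $\Phi^\top\Phi=I$. Divide each row and its target by $\sqrt{\omega(p)}$. The points become unit vectors $x$, and $\omega$ is a measure of mass $d$ on them. Write $y=\langle x,\theta_\star\rangle+r$ with $\theta_\star$ optimal. Then

$$\int xx^\top d\omega=I,\qquad\int xr\,d\omega=0,\qquad\int r^2d\omega\le\mathrm{OPT},\qquad\mathcal R(\theta)-\mathrm{OPT}=|\theta-\theta_\star|^2.\tag{1}$$

**Terminology.** Throughout, $d$ exceeds an absolute constant, $\ell=\log\log d$, and $\log^*$ is the iterated logarithm. We write $|\cdot|$ for the Euclidean norm and $w_S$ for the restriction of $w$ to the coordinates $S$.

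## 3 The price of independence

*Purpose of this section.* We state the three theorems (§3.1), assemble the upper bound (§3.2), explain the obstruction (§3.3), and delimit the claims (§3.4).

### 3.1 Main results

**Theorem 1 (balance nearly suffices).** For every pool and every $\varepsilon\in(0,1]$ there is a balanced rule with budget
$$m=O\big(d(\log\log d)^4+d/\varepsilon\big),$$
an estimator $\hat\theta$ linear in the targets, and an event $\mathcal E$ depending only on the draws, such that $\Pr[\mathcal E]\ge1-1/d$ and
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,(\mathcal R(\hat\theta)-\mathrm{OPT})\big]\le\varepsilon\,\mathrm{OPT}\qquad\text{for every }y.$$

Markov's inequality gives a $(1+O(\varepsilon))$-approximation with probability $0.99$. Every rule, including set-level ones, needs $\Omega(d/\varepsilon)$ points in the worst case (Chen and Price, 2019). So balance is optimal up to a constant once $\varepsilon\le\ell^{-4}$.

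**Theorem 2 (balance does not suffice).** There is an absolute $c>0$ and, for every large $d$, a pool with the following property. For every balanced rule with $m\le c\,d\log^*d$ and every estimator, some target vector has $\mathcal R(\hat\theta)>(\log^*d)\,\mathrm{OPT}$ with probability at least $0.9$.

**Theorem 3 (rare classes are needed).** For every large $d$ there is a pool with the following property. For every balanced rule with inflation at most $e^{\ell^2}$ and $m\le d\log d/\ell^{601}$, and every estimator, some target vector with $\mathrm{OPT}=0$ has $\mathcal R(\hat\theta)>0$ with probability at least $0.9$.

### 3.2 Building the classes

A direction is easy to miss when few points see it. For a parameter $k$, put $\lambda=k^{-30}$. Define the **cut mass** of a vector $u$ under a measure $\nu$ by
$$M_\nu(u)=\int\psi(\langle x,u\rangle)\,d\nu,\qquad\psi(z)=\min(1,z^2/\lambda).$$
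In the hard latent-mode model, the direction of a mode has cut mass $1$. The first proposition finds classes that name all directions of small cut mass in any geometry.

**Proposition 1 (anchors).** Let $k\ge k_0$, a large absolute constant. There are $O(d\log k)$ distributions $\nu_j$, called anchors, and a measure $\omega'\ge\omega$ of mass $O(d\log k)$, such that:

1. $\omega'+\sum_j\nu_j\le e^{O(k\log^2k)}\,\omega$;
2. for every unit $u$ with $M_{\omega'}(u)<k$, some anchor has $\langle x,u\rangle^2\ge\lambda$ at *every* point $x$ of its support.

The second says that, once small cuts are gone, a thin random sample misses very few directions. A *Bernoulli set of rate $p$* contains each index independently with probability $p$.

**Proposition 2 (sampling without small cuts).** There is an absolute $a_0$ such that the following holds for all large $L$, all $N\le e^L$ and all $k\ge1$. Let $\mathcal C\subseteq\mathbb R^N$ be a subspace whose orthogonal projector $P$ satisfies
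$$P_{ii}\le1/L\ \text{ for all }i,\qquad\|P_{II}\|\le1-L^{-8}\ \text{ whenever }|I|\le kL.$$
Let $S$ be a Bernoulli set of rate $a_0\log^2L/L$. There is a random set $F$ with $\mathbb E|F|\le Ne^{-100k\log^2L}$ such that, with probability at least $1-e^{-L}$, every $w\in\mathcal C$ with $w_F=0$ satisfies $|w|\le L^{31}|w_S|$.

Together they trade inflation for coverage at a fixed budget. Let $G=\sum_jx_jx_j^\top$ be the Gram matrix of the draws. The matrix $\tau(\tau I+G)^{-1}$ is a soft projector onto the uncovered directions.

**Proposition 3 (one level).** There is an absolute $a$ with the following property. Let $k_0\le k\le\log d$, $K=k\ell^2$ and $\tau=e^{-aK}$. Some balanced rule with budget $O(d\ell^3)$ and inflation at most $e^{aK}$ satisfies
$$\mathbb E\,\tau(\tau I+G)^{-1}\preceq4e^{-K}I.$$

On orthogonal modes, i.i.d. sampling needs about $Kd$ points for this conclusion. The three propositions are proved in Appendices A, B and C.

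*Proof of Theorem 1.* We use independent copies of the rule of Proposition 3 at decreasing levels. All distributions are fixed in advance, and only the estimator works in stages. Write $\Delta=\theta-\theta_\star$ for the current error.

*Start.* Take $k=\log d$ and let $\mathcal E=\{G\succeq\tau I\}$. Outside $\mathcal E$, the trace of $\tau(\tau I+G)^{-1}$ is at least $1/2$. Hence $\Pr[\mathcal E^c]\le8de^{-K}\le1/d$. On $\mathcal E$, least squares on the draws has $|\Delta|^2\le\sum_jr_j^2/\tau$. By the inflation bound, $\mathbb E[\mathbf 1_{\mathcal E}|\Delta|^2]\le e^{2aK}\mathrm{OPT}$.

*Descent.* Given $\theta$ and a fresh copy of the rule, let $\theta^+$ minimize $\tau|\theta^+-\theta|^2+\sum_j(y_j-\langle x_j,\theta^+\rangle)^2$. Then
$$\Delta^+=\tau(\tau I+G)^{-1}\Delta+(\tau I+G)^{-1}\sum_jx_jr_j.$$
The last term has squared norm at most $\sum_jr_j^2/(4\tau)$. The matrix $\tau(\tau I+G)^{-1}$ dominates its own square. Therefore
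$$\mathbb E\big[|\Delta^+|^2\mid\Delta\big]\le8e^{-K}|\Delta|^2+e^{2aK}\mathrm{OPT}.$$
So $O(1)$ steps at level $K$ reduce the bound $2e^{4aK}\mathrm{OPT}$ to $2e^{2aK}\mathrm{OPT}$. Halve $k$ until $k<2k_0$. This takes $O(\ell)$ levels and $O(d\ell^4)$ draws, and leaves $\mathbb E[\mathbf 1_{\mathcal E}|\Delta|^2]\le e^{O(\ell^2)}\mathrm{OPT}$.

*Finish.* Draw $x\sim\omega/d$ and set $\theta^+=\theta+\gamma(y-\langle x,\theta\rangle)x$ with $0<\gamma\le1$. By (1),
$$\mathbb E\big[|\Delta^+|^2\mid\Delta\big]\le(1-\gamma/d)|\Delta|^2+\gamma^2\,\mathrm{OPT}/d.$$
Taking $O(d\ell^2)$ steps with $\gamma=1$ gives the bound $2\,\mathrm{OPT}$. Then, for $\gamma=\frac12,\frac14,\dots$, taking $2d/\gamma$ steps reduces $4\gamma\,\mathrm{OPT}$ to $2\gamma\,\mathrm{OPT}$. Stopping at $2\gamma\le\varepsilon$ costs $O(d/\varepsilon)$ draws. ∎

### 3.3 Why some overhead remains

The hard pool consists of $d$ orthogonal modes, perturbed by discrete noise at $\Theta(\log^*d)$ scales. At one scale, the noise lives in blocks of $b$ coordinates. The next lemma shows that classes which are not very rare can all land on one hyperplane of a block, even after $b/10^4$ further points have been fixed.

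For a *seed* $\sigma=(\sigma',\sigma'')\in\{0,1\}^{2b}$, put $z(\sigma)=\sigma'-\sigma''\in\{-1,0,1\}^b$.

**Lemma 1 (common hyperplane).** Let $b$ be large and $K=b^{0.01}$. Fix at most $b/10^4$ vectors in $\mathbb Z^b\cap[-b,b]^b$. Fix also at most $e^K$ pairs $(h_j,A_j)$, where $h_j\in\mathbb Z^b$ has $\|h_j\|_1\le\sqrt b\,(\log b)^{1/4}$ and $A_j\subseteq\{0,1\}^{2b}$ has density at least $e^{-K}$. Then there are seeds $\sigma_j\in A_j$ and a vector $u\ne0$ that is orthogonal to the fixed vectors and to every $h_j+z(\sigma_j)$.

A rule must therefore spend $\Omega(d)$ draws on classes that are rare at this scale. Classes that are much rarer do not help, because their targets can be corrupted at almost no cost in $\mathrm{OPT}$. The useful ranges of rarity for different scales are disjoint, so the costs add up. Appendix D proves the lemma and Theorems 2 and 3.

### 3.4 Scope and qualifications

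**The classes are fixed.** If classes could be drawn at random and hidden from whoever sets the targets, every set-level rule would count as balanced, with singleton classes. Definition 1 excludes this for the same reason that Bai and Zhi exclude coordinated scores.

**The targets are arbitrary.** Deterministic selectors, including greedy coverage, cannot give a relative-error guarantee independent of $n$, since the error may sit on exactly the points they choose. The set-level benchmark is randomized.

**Overlap.** Theorem 1 uses classes that may overlap. Theorems 2 and 3 hold with or without overlap.

## 4 Related work

**Per-point valuation.** Wang et al. (2024) and Tian et al. (2026) study when Data Shapley rankings select well. Bai and Zhi (2026) compute the loss of fixed rankings on equal modes and draw the distinction between balance and coverage that we examine here.

**Sampling for least squares.** Leverage sampling needs $O(d\log d+d/\varepsilon)$ points; see Cohen and Migliorati (2017) and the survey of Epperly et al. (2026). The logarithm is unavoidable for i.i.d. draws (Dereziński and Warmuth, 2018). Chen and Price (2019) and Dolbeault and Cohen (2022) remove it with dependent draws.

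**Stratification.** Chen et al. (2016) remove the logarithm for univariate polynomials. Migliorati (2019) analyzes independent, non-identical draws in general spaces, with a logarithmic overhead. Sabato and Munos (2014) stratify to improve the leading term of the risk. Shimizu et al. (2024) prove that pivotal sampling needs $O(d\log d)$ points in general and $O(d)$ for univariate polynomials. Their draws are dependent, so our lower bounds do not cover them.

**Borrowed techniques.** Proposition 1 combines the reweighting of Welzl (1988), volumetric spanners (Hazan and Karnin, 2016), and the extraction of a spread link from the sunflower literature (Alweiss et al., 2021). Proposition 2 is a real-valued analogue of the cut counting of Karger (1999). It treats sparse and flat vectors separately, as Rudelson and Vershynin (2008) do. The last step of Proposition 3 is a non-adaptive version of the expected-residual recursion for randomly pivoted Cholesky (Chen et al., 2025). The final stage of Theorem 1 is randomized Kaczmarz (Strohmer and Vershynin, 2009). Lemma 1 starts from Siegel's pigeonhole argument and is close in spirit to Frankl and Rödl (1987).

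## 5 Limitations and conclusion

The results are asymptotic, and we have not tried to make the constants or exponents practical. We give no efficient algorithm for the anchors, and we treat only squared loss. Two questions remain open: whether disjoint classes achieve the bound of Theorem 1, and whether the true overhead is $\log^*d$.

Within these limits, balancing needs no mode structure. Every linear geometry has classes that bring independent draws within a factor $(\log\log d)^4$ of the optimal worst-case budget. In general these classes must oversample rare points, and a small but unbounded factor can be removed only by letting the draws depend on each other.

# Appendix

Symbols introduced in an appendix are local to it. We use four published results.

- **(T1) Matrix Chernoff** (Tropp, 2012). Suppose independent positive semidefinite $r\times r$ matrices have norm at most $a$, and their sum has mean $\mu I$. Then the sum lies between $\mu I/2$ and $2\mu I$ except with probability $2re^{-\mu/(8a)}$.
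- **(T2) Frame partition** (Freeman and Speegle, 2019, Theorem 1.7, after Marcus et al., 2015, and Nitzan et al., 2016). There are absolute $c_1,c_2>0$ such that every tight frame in the unit ball of a finite-dimensional space, with frame bound above $1$, can be partitioned into frames with lower bound $c_1$ and upper bound $c_2$.
- **(T3) Convex concentration** (Talagrand, 1995). A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its median by $t$ with probability at most $2e^{-t^2/4}$.
- **(T4) Concentration on the cube** (Bobkov and Götze, 1999). Let $\sigma$ be uniform on a discrete cube, and let $\sigma^{\oplus i}$ flip bit $i$. If $\sum_i(f(\sigma)-f(\sigma^{\oplus i}))^2\le v$ everywhere, then $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{vt^2}$. By Jensen's inequality, conditioning on a set of density at least $e^{-K}$ then moves the mean of $f$ by at most $2\sqrt{vK}$.

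We also use an elementary fact.

**Lemma 2 (gluing).** Let $Q_1,Q_2$ be positive semidefinite forms and $0<\alpha,\beta\le1\le\Lambda$. Let $W$ be spanned by the eigenvectors of $Q_1$ with eigenvalue below $\alpha$. Suppose $Q_2(w)\le\Lambda|w|^2$ everywhere and $Q_2(w)\ge\beta|w|^2$ on a subspace $W'\subseteq W$. Then $Q_1(w)+Q_2(w)\ge\alpha\beta|w|^2/(9\Lambda)$ on $W'\oplus W^\perp$.

*Proof.* Write $w=w_1+w_2$ accordingly. Then $\sqrt\alpha|w_2|\le\sqrt{Q_1(w)}$ and $\sqrt\beta|w_1|\le\sqrt{Q_2(w)}+\sqrt\Lambda|w_2|$. Add the resulting bounds on $|w_1|$ and $|w_2|$. ∎

## A Anchors: proof of Proposition 1

Put $\alpha=k^{-10}$, $t=k^{-30}$ and $s=\lceil k\log_2(8k)\rceil$.

We use the following *greedy process* twice. Start from $H=\alpha I$, and repeatedly add $vv^\top$ to $H$ for a vector with $|v|\le1$ and $v^\top H^{-1}v>1$. No vector is added twice, and each step at least doubles $\det H$. After $n$ steps we have $2^n\le(1+n/(\alpha d))^d$, so $n=O(d\log k)$.

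**Step 1: a dictionary.** Given the vectors $u_1,\dots,u_n$ chosen so far, let
$$h(x)=\sum_i\psi(\langle x,u_i\rangle),\qquad\omega_1=\min(2^{h/k},8k)\,\omega.$$
Call a unit vector $u$ *thin* if $M_{\omega_1}(u)\le k$. Run the greedy process on currently thin vectors until none qualifies. Since $2^{\psi/k}\le1+\psi/k$, each step adds at most $1$ to the mass of $\omega_1$.

From now on, $n$, $H$, $\omega_1$ and thinness refer to the final state. For a thin $u$, put $c_i=\langle H^{-1}u_i,u\rangle$ and $r=\alpha H^{-1}u$. Then
$$u=\sum_ic_iu_i+r,\qquad|c|^2+|r|^2/\alpha=u^\top H^{-1}u\le1.$$

Let $X=\{h\le s\}$. The *pattern* $z(x)\in\mathbb R^n$ of $x\in X$ has entries $\langle x,u_i\rangle$ rounded toward zero to multiples of $\sqrt\lambda$. It has at most $s$ nonzero entries, and the squared rounding error is at most $\lambda s$. So for thin $u$ and $x\in X$,
$$|\langle x,u\rangle-\langle z(x),c\rangle|\le\sqrt{\lambda s}+\sqrt\alpha\le2k^{-5}.\tag{A.1}$$

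For thin $u$, the set $Y_u=\{x\in X:\langle x,u\rangle^2>1/(8k)\}$ has $\omega(Y_u)\ge3/4$. To see this, split the integral $\int\langle x,u\rangle^2d\omega=1$. Off $X$ we have $\omega_1=8k\omega$ and $\langle x,u\rangle^2\le\psi(\langle x,u\rangle)$, so that part is at most $1/8$. Where $\langle x,u\rangle^2\le1/(8k)$, we have $\langle x,u\rangle^2\le\psi(\langle x,u\rangle)/(8k)$, so that part is also at most $1/8$. The integrand never exceeds $1$.

**Step 2: sunflowers.** Identify a pattern with its set of (index, nonzero value) pairs. A *sunflower with core $Z$* is a set $Y\subseteq X$ with three properties:

- every pattern in $Y$ contains $Z$;
- $\omega(Y)\ge k^{-100s}/2$;
- for $x$ drawn from $\omega$ conditioned on $Y$, the set $\mathrm{pet}(x)$ of its remaining indices satisfies $\Pr[I\subseteq\mathrm{pet}(x)]\le k^{-84|I|}$ for all $I$.

Each $Y_u$ contains a sunflower. Take $Z$ maximizing $k^{100|Z|}\,\omega\{x\in Y_u:Z\subseteq z(x)\}$, and take the corresponding points. Comparison with $Z=\emptyset$ gives the mass bound. Maximality gives the last property, because each index has at most $2k^{15}$ possible nonzero values.

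On any sunflower and for any thin $u$, (A.1) and Cauchy–Schwarz give
$$\mathbb E\,|\langle x,u\rangle-\langle Z,c\rangle|\le2k^{-5}+\sqrt{sk^{-84}}\le3k^{-5}.\tag{A.2}$$
For each core that has a sunflower, fix one, and let $m_Z$ be its mean. Apply (A.2) to a sunflower inside $Y_u$, and then to the fixed sunflower with the same core. This shows that every thin $u$ has $|\langle m_Z,u\rangle|\ge1/(3\sqrt k)$ for some $Z$.

Run the greedy process on the means $m_Z$. It selects $n'=O(d\log k)$ sunflowers with distinct cores $Z_j$, distributions $\sigma_j$ and means $m_j$. At termination, $\langle m_Z,u\rangle^2\le\alpha+\sum_j\langle m_j,u\rangle^2$ for all $Z$ and all unit $u$. Hence
$$\sum_j\langle m_j,u\rangle^2\ge1/(10k)\qquad\text{for thin }u.\tag{A.3}$$

**Step 3: confining the petals.** Let $T\subseteq[n]$ be Bernoulli of rate $t$. Put
$$F_j=\mathbb E_{x\sim\sigma_j}\,t^{-|\mathrm{pet}(x)|}\,\mathbf 1[\mathrm{pet}(x)\subseteq T].$$
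Then $\mathbb EF_j=1$. Using $t^{-|J|}\le\sum_{I\subseteq J}t^{-|I|}$,
$$\mathbb EF_j^2=\mathbb E_{x,x'}\,t^{-|\mathrm{pet}(x)\cap\mathrm{pet}(x')|}\le(1+k^{-54})^s.$$
Call $j$ *lost* if $F_j<1/2$. By Chebyshev's inequality, this has probability at most $t$. So we can fix a set $T$ with $|T|\le3tn$ for which at most $3tn'$ indices are lost.

For each $j$ that is not lost, the anchor $\nu_j$ is $\sigma_j$ conditioned on $\mathrm{pet}(x)\subseteq T$. This event has probability at least $t^s/2$. Let $\Pi$ be the orthogonal projector onto $\mathrm{span}\{H^{-1}u_i:i\in T\}$, and set
$$\omega'=\omega_1+t^{-1}|\Pi x|^2\,\omega+\sum_j\sigma_j+t^{-1}\sum_{j\text{ lost}}\sigma_j.$$
Its mass is at most $d+4n+4n'$. A point lies in at most $2^s$ selected sunflowers, because their cores are distinct subsets of its pattern. So $\omega'+\sum_j\nu_j\le k^{O(s)}\omega$, which is claim 1.

**Step 4: claim 2.** Let $u$ be a unit vector with $M_{\omega'}(u)<k$. Then $u$ is thin. Put $q_j=M_{\sigma_j}(u)$, $a_j=|\langle m_j,u\rangle|$ and $a_*=\max_ja_j$.

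Splitting at $|\langle x,u\rangle|=\sqrt\lambda$ gives $a_j\le q_j+\sqrt{\lambda q_j}$, and hence $a_j^2\le(2a_*+\lambda)q_j$. Since $\sum_jq_j\le k$, (A.3) yields $a_*\ge1/(21k^2)$. An index $j$ attaining $a_*$ is not lost, because lost indices have $q_j\le tk$.

For any unit $\phi$ in the range of $\Pi$, the same split and Cauchy–Schwarz give
$$\langle u,\phi\rangle=\int\langle x,u\rangle\langle x,\phi\rangle\,d\omega\le\sqrt{\lambda k}+\Big(\int_{\langle x,u\rangle^2\ge\lambda}|\Pi x|^2d\omega\Big)^{1/2}\le\sqrt{\lambda k}+\sqrt{tk}.$$
Therefore $|c_T|\le|\Pi u|/\sqrt\alpha\le k^{-9}$. For every $x$ in the support of $\nu_j$, (A.1) now gives $|\langle x,u\rangle-\langle Z_j,c\rangle|\le2k^{-5}+\sqrt s\,k^{-9}$. With (A.2), we get $|\langle x,u\rangle|\ge a_*-6k^{-5}\ge\sqrt\lambda$. ∎

## B Sampling without small cuts: proof of Proposition 2

Put $b=L^{100}$ and $\rho=L^{-25}$. Call $A\subseteq[N]$ *weak* if $|A|\le b$ and $\|P_{AA}\|\ge1-\rho^2$. For large $a_0$ we may assume that $S$ contains independent Bernoulli sets $S_1,S_2,S_3$ of the rates used below, each $O(\log^2L/L)$.

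### B.1 Sparse vectors

**Lemma 3.** There is a set $F$, determined by $S_1$, such that $\mathbb E|F|\le Ne^{-100k\log^2L}$ and every weak set meets $S_1\cup F$.

*Proof.* Steps 1–5 attach to each weak set a short description that does not depend on the sample. Step 6 tests the descriptions against $S_1$.

**Step 1: a graph.** Apply (T2) to the vectors $\sqrt L\,Pe_i$. This partitions $[N]$ into $\Theta(L)$ sets $B_l$ with $c_1|w|^2\le L|w_{B_l}|^2\le c_2|w|^2$ on $\mathcal C$. Let $R_lv$ be the element of $\mathcal C$ closest to $v$ on the coordinates $B_l$. The map $R_l$ is linear, fixes $\mathcal C$, and satisfies $|R_lv|^2\le(L/c_1)|v_{B_l}|^2$.

Call $i$ and $j$ *neighbors* if $i=j$, or if one of the matrices $P,R_l,R_l^\top$ has an $(i,j)$ entry of size at least $b^{-2}$. Degrees are at most $b^5$. Write $N_r(J)$ for the points within graph distance $r$ of $J$. Call two points *linked* if their distance is at most $4$. Components below are taken with respect to links.

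Consider a vector of norm at most $1$ supported on at most $b$ points. When $P$ or $R_l$ is applied to it, the non-neighbors of $i$ contribute at most $b^{-3/2}$ to coordinate $i$.

**Step 2: a scale.** Let $A$ be weak. Let $v$ be a unit top eigenvector of $P_{AA}$, extended by zero, so that $|v-Pv|\le\rho$. For $\tau>0$, let $U(\tau)$ be the union of those components of $\{i:|v_i|\ge\tau\}$ that have more than $kL$ points. Choose $\delta$ to maximize $\tau^{3/2}|U(\tau)|$. Call the maximum $f$, and put $n_*=|U(\delta)|$.

We claim that $f\ge L^{-8}/100$. Let $t_i$ be the largest $\tau$ with $i\in U(\tau)$, or $0$ if there is none. Then
$$\sum_it_i^2=\int_0^12\tau|U(\tau)|\,d\tau\le4f.$$
Put $v_i'=v_i-\mathrm{sign}(v_i)t_i$. Linked points $i,j$ in the support of $v'$ have $t_i=t_j$. Indeed, if $t_i<t_j$, then $i\in U(\min(|v_i|,t_j))$, which contradicts the definition of $t_i$.

It follows that each component of the support of $v'$ has at most $kL$ points. A larger one would lie in $U(\tau)$ for $\tau$ its smallest $|v_i|$, and this $\tau$ exceeds the common value of $t_i$. The hypothesis on $P$ now gives $v'^\top Pv'\le(1-L^{-8}+1/b)|v'|^2$. Hence
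$$\tfrac12L^{-4}(1-2\sqrt f)\le|(I-P)v'|\le\rho+2\sqrt f,$$
and the claim follows.

Since $n_*\le b$, the claim gives $\delta\ge L^{-73}$ and $\delta^2n_*=f\sqrt\delta\ge L^{-45}$. Define $\xi_i\ge0$ by $\xi_i^2=\sum_l(v-R_lv)_i^2$. As $v-R_lv=(I-R_l)(v-Pv)$,
$$\sum_i\xi_i^2=O(L^2\rho^2)\le\delta^2n_*/(3L^2).$$

**Step 3: a component.** Let $\gamma$ be a small absolute constant, and let $J$ range over the components of $U(\gamma\delta)$. The sets $N_2(J)$ are disjoint, and $\sum_J|J|\le\gamma^{-3/2}n_*$. Each $i\in N_2(J)\setminus J$ has $t_i=|v_i|<\gamma\delta$. So
$$\sum_J|v_{N_2(J)\setminus J}|^2\le\int_0^{\gamma\delta}2\tau|U(\tau)|\,d\tau\le4\sqrt\gamma\,\delta^2n_*.$$
By averaging over the three sums, some $J$ with $n:=|J\cap U(\delta)|>0$ satisfies
$$|J|\le3\gamma^{-3/2}n,\qquad|v_{N_2(J)\setminus J}|^2\le12\sqrt\gamma\,\delta^2n,\qquad|\xi_{N_2(J)}|^2\le\delta^2n/L^2.\tag{B.1}$$
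This $J$ contains a whole component of $U(\delta)$, so $\mu:=n/L>k$. Fix any *root* $i_0\in J$.

**Step 4: a description.** Choose $l$ so that $B_l$ carries at most twice its average share of both $|J|$ and $|v_{N_2(J)\setminus J}|^2$. Let $\bar v$ be $v$ rounded toward zero to multiples of $b^{-2}$. Put
$$u=R_l\bar v_J,\qquad z=R_l(v_{N_2(J)}-\bar v_J).$$
Then $z\in\mathcal C$ and $|z|\le C_0\gamma^{1/4}\delta\sqrt n$, with $C_0$ independent of $\gamma$. By Step 1,
$$|v_i-u_i-z_i|\le\xi_i+b^{-3/2}\ \text{ on }N_1(J),\qquad|u_i|\le b^{-3/2}\ \text{ off }N_1(J).\tag{B.2}$$
For small $\gamma$, fewer than half of the $n$ points of $J\cap U(\delta)$ have $|z_i|\ge\delta/8$ or $\xi_i\ge\delta/8$. The others have $|u_i|\ge\delta/2$. Let $H$ index the $\lceil n/2\rceil$ entries of $u$ that are largest in size, with ties broken by index. Then $H$ depends only on $(u,n)$. Moreover $|u_i|\ge\delta/2$ on $H$, and so $H\subseteq N_1(J)$.

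**Step 5: counting.** We show that, for given $i_0$ and $n$, at most $e^{O(\mu\log^2L)}$ vectors $u$ arise from all weak sets together. Constants in this step may depend on $\gamma$.

Start at any point of $J$, and keep moving to a neighbor whose entry is more than twice as large. The walk stays in $J$ and stops within $\log_2b$ steps, say at $i'$. The eigenvector equation at $i'$ and $\sum_jP_{i'j}^2\le1/L$ give $\sum_{j\in N_1(i')}v_j^2\ge Lv_{i'}^2/4$. These neighbors have $|v_j|\le2|v_{i'}|$, and $|v_{i'}|\ge\gamma\delta$. Therefore
$$\sum_{j\in N_1(i')}\min(v_j^2,\gamma^2\delta^2)\ge L\gamma^2\delta^2/16.$$
By (B.1), the same sum over all of $N_1(J)$ is $O(\delta^2\mu L)$.

Let $r=\lceil\log_2b\rceil+1$. Let $Q\ni i_0$ be a maximal subset of $J$ with pairwise distances above $2r$. The balls of radius $r$ around its points are disjoint, so $|Q|=O(\mu)$. Also $J\subseteq N_{2r}(Q)$, and $Q$ is connected under jumps of length at most $4r+4$.

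The graph of such jumps has degree $D=e^{O(\log^2L)}$. It has at most $(eD)^q$ connected sets of size $q$ through $i_0$. So there are $e^{O(\mu\log^2L)}$ choices of $Q$. Finally, $u$ is determined by $l$, by the $O(\mu)$ points of $J\cap B_l\subseteq N_{2r}(Q)$, and by their rounded values. These also allow $e^{O(\mu\log^2L)}$ choices.

**Step 6: the test.** Let $M=\lceil\mu\rceil$. Say that $(u,n)$ is *refuted* if some vector $s$ equals $\mathrm{sign}(u_j)$ on $M$ points $j\in H\cap S_1$, vanishes elsewhere, and has $|Ps|^2\le25M/L$.

If $A\cap S_1=\emptyset$, the description of $A$ is not refuted. Otherwise $\langle s,v\rangle=0$, while (B.1), (B.2) and $\langle s,z\rangle=\langle Ps,z\rangle$ give, for small $\gamma$,
$$\langle s,v\rangle\ge M\delta\big(\tfrac12-5C_0\gamma^{1/4}-L^{-1/2}\big)-Mb^{-3/2}>0.$$

On the other hand, a fixed description is very likely to be refuted. Start from $s=0$. Repeatedly pick an unexamined $j\in H$ with $|(Ps)_j|\le10/L$, and add $\mathrm{sign}(u_j)e_j$ to $s$ if $j\in S_1$. Each addition raises $|Ps|^2$ by at most $21/L$. Before the $M$-th addition, fewer than $n/4$ indices violate the condition on $Ps$. So the process either succeeds or examines at least $n/4$ indices. If $S_1$ has rate $p=a_1\log^2L/L$, Chernoff's bound gives failure probability at most $e^{-pn/32}=e^{-a_1\mu\log^2L/32}$.

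Let $F$ be the set of roots of unrefuted descriptions. A weak set that misses $S_1$ has its root in $F$. By Step 5 and a union bound over $kL<n\le b$, we have $\Pr[i\in F]\le e^{-100k\log^2L}$ when $a_1$ is large. ∎

### B.2 Flat vectors

Fix $S_1$ and $F$. Let $\mathcal C_F=\{w\in\mathcal C:w_F=0\}$ and $\eta=L^{-6}$. Fix a coordinate $i$.

**A flat representation.** Suppose $A$ misses $S_1\cup F$ and $|A|\le b$. Then $A$ is not weak, so $|w_{A^c}|\ge\rho|w|$ on $\mathcal C$. Hence the shortest vector $a$ with $a_A=0$ and $Pa=Pe_i$ exists and has $|a|\le1/\rho$.

Start from $A=\emptyset$. While some $j\notin S_1\cup F$ has $|a_j|>\eta$, add $j$ to $A$ and recompute $a$. By Pythagoras, each step raises $|a|^2$ by at least $\eta^2$. The process therefore stops within $L^{62}<b$ steps. Deleting the entries of $a$ on $S_1\cup F$, we obtain for all $w\in\mathcal C_F$
$$|w_i|\le L^{25}|w_{S_1}|+|\langle a,w\rangle|,\qquad\text{where }\|a\|_\infty\le\eta,\quad|a|\le L^{25}.$$

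**Shrinking it.** Let $C=300\log L$, and let $\chi$ be the indicator vector of a fresh Bernoulli set of rate $q=C/L$. Put $a'=P(a-q^{-1}\chi a)$, where $\chi a$ is the entrywise product. On $\mathcal C$,
$$\langle a,w\rangle=q^{-1}\langle\chi a,w\rangle+\langle a',w\rangle.$$
Each $a_j'$ is a sum of independent centered terms bounded by $\eta/C$. The variances satisfy $\sigma_j^2\le\eta^2/C$ and $\sum_j\sigma_j^2\le|a|^2/C$.

With $\beta=C/(2\eta)$, we get $\mathbb E\cosh(\beta a_j')-1\le e^{\beta^2\sigma_j^2}-1\le\beta^2\sigma_j^2e^{C/4}$. For all real $x$ we have $(|x|-\eta)_+^2\le2\beta^{-2}e^{-\beta\eta}(\cosh\beta x-1)$. Hence
$$\mathbb E|a'|^2\le|a|^2/C,\qquad\mathbb E\,\mathrm{dist}(a',[-\eta,\eta]^N)^2\le e^{-C/4}|a|^2.$$
Both $|a'|$ and this distance are convex and $\eta L$-Lipschitz in $\chi$. By (T3), except with probability $4e^{-L^2/4}$, we have $|a'|\le|a|/2+L^{-4}$ and the distance is at most $2L^{-4}$.

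Clip $a'$ to the cube and repeat. After $O(\log L)$ rounds the norm is at most $3L^{-4}$. Let $S_2$ be the union of the Bernoulli sets used, the same sets serving every $i$. By a union bound, with probability at least $1-e^{-L}/2$,
$$|w_i|\le L^{-3}|w|+L^{27}|w_{S_1\cup S_2}|\qquad\text{for all }i\text{ and all }w\in\mathcal C_F.$$

**Conclusion.** On $\mathcal C_F$, let $W$ be spanned by the eigenvectors of the form $|w_{S_1\cup S_2}|^2$ with eigenvalue below $L^{-60}$. Every $w\in W$ has $w_i^2\le4L^{-6}|w|^2$. Let $S_3$ have rate $1/L$. By (T1), $|w_{S_3}|^2\ge|w|^2/(2L)$ on $W$, except with probability $2Ne^{-L^5/32}$. Lemma 2 then gives $|w_S|^2\ge L^{-62}|w|^2$ on $\mathcal C_F$. ∎

## C One level: proof of Proposition 3

Take the anchors and the measure $\omega'$ of Proposition 1. Since $\log k\le\ell$, they are bounded by $e^{O(K)}\omega$. Scale $\omega'$ by a factor in $[1,2]$ so that its mass $\mu=O(d\ell)$ is an integer. Put $\Sigma=\int xx^\top d\omega'\succeq I$.

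**Step 1: a virtual sample.** Let $g=\lceil\log^2d\rceil$. For the analysis only, draw $N=g^2\mu$ points $x_i$ independently from $\omega'/\mu$, in $g$ equal groups. By (T1), except with probability $e^{-\Omega(g)}$, every group has its Gram matrix between $g\Sigma/2$ and $2g\Sigma$. We claim that, with a failure probability of the same order,
$$\sum_{i\le N}\psi(\langle x_i,u\rangle)\ge kg^2/100\qquad\text{for all unit }u\text{ with }M_{\omega'}(u)\ge k.\tag{C.1}$$

Suppose $u$ violates (C.1). Some group contributes at most $kg/100$ to the sum. Round its values $\langle x_i,u\rangle$ toward zero to multiples of $\sqrt\lambda$, and let $\tilde u$ be the least-squares fit to the rounded values on that group. At most $kg/100$ rounded values are nonzero, and the squared rounding error is at most $\lambda kg/100$. So $(u-\tilde u)^\top\Sigma(u-\tilde u)\le\lambda k/50$. Since $\sqrt\psi$ is subadditive, Minkowski's inequality gives
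$$M_{\omega'}(\tilde u)\ge0.7k,\qquad\sum_{i\le N}\psi(\langle x_i,\tilde u\rangle)\le0.09\,kg^2.$$
Given the group, there are $e^{O(kg\log d)}$ candidates for $\tilde u$. For a candidate satisfying the first inequality, Chernoff's bound on the other groups shows that the second has probability $e^{-\Omega(kg^2)}$. A union bound proves the claim.

**Step 2: a trace bound.** Draw one point from each anchor. Let $W$ be spanned by the eigenvectors of their Gram matrix with eigenvalue below $\lambda$. By Proposition 1, every unit $u\in W$ has $M_{\omega'}(u)\ge k$.

Put $w(u)=(\langle x_i,u\rangle/g)_{i\le N}$, $\mathcal C=w(W)$ and $L=g^2/2$. We check the hypotheses of Proposition 2. First, $|w(u)|^2\ge|u|^2/2$, so $w_i^2\le|w|^2/L$ on $\mathcal C$. This means $P_{ii}\le1/L$. Second, let $u\in W$ be a unit vector and $|I|\le kL/100$. Then $|w_I|^2\le k/200$, while (C.1) gives $|w_{I^c}|^2\ge\lambda k/200$. So $\|P_{II}\|\le1-\lambda/2\le1-L^{-8}$.

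Apply Proposition 2 with parameter $k/100$. It gives $\mathbb E|F|\le Ne^{-k\log^2L}\le de^{-K}$. The set $S$ has expected size $O(\mu\log^2L)=O(d\ell^3)$.

The actual rule takes the anchors together with $\lceil2\,\mathbb E|S|\rceil$ draws from $\omega'/\mu$. Except with probability $e^{-d}$, these draws can be coupled to contain $(x_i)_{i\in S}$.

When all these events hold, the form $\sum_{i\in S}\langle x_i,u\rangle^2$ is at least $L^{-62}|u|^2$ on a subspace of codimension at most $|F|$ in $W$. It is at most $2g^2\|\Sigma\||u|^2\le e^{O(K)}|u|^2$ everywhere. By Lemma 2, the Gram matrix $G$ of the actual draws has at most $|F|$ eigenvalues below some fixed $\tau_0=e^{-O(K)}\le1$. The exceptional events have total probability $e^{-\Omega(\log^2d)}\le e^{-K}$. With $\tau=e^{-K}\tau_0$ and $V=\tau(\tau I+G)^{-1}$, we conclude that
$$\mathbb E\,\mathrm{tr}\,V\le3de^{-K}.$$

**Step 3: from trace to operator norm.** We add $d$ more draws. Let $V_t$ be the matrix $V$ after $t$ of them, and let $\bar V_t=\mathbb EV_t$. Draw the next point from
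$$(\tau+x^\top\bar V_tx)\,\omega/Z_t,\qquad Z_t=\tau d+\mathrm{tr}\,\bar V_t\le4de^{-K}.$$
This distribution depends on $\bar V_t$ and not on the realized draws, so the rule remains balanced. The $d$ new distributions sum to at most $2\omega/\tau$.

The update is $V_{t+1}=V_t-V_txx^\top V_t/(\tau+x^\top V_tx)$. Fix a unit $u$ and let $f_t=u^\top\bar V_tu=\mathbb E\int\langle x,V_tu\rangle\langle x,u\rangle\,d\omega$. By Cauchy–Schwarz,
$$f_t^2\le\mathbb E\!\int\langle x,V_tu\rangle^2\,\frac{\tau+x^\top\bar V_tx}{\tau+x^\top V_tx}\,d\omega\;\cdot\;\mathbb E\!\int\langle x,u\rangle^2\,\frac{\tau+x^\top V_tx}{\tau+x^\top\bar V_tx}\,d\omega.$$
The first factor equals $Z_t(f_t-f_{t+1})$, and the second equals $1$. Thus $1/f_{t+1}\ge1/f_t+1/Z_t$, which gives $f_d\le4e^{-K}$. Lowering $\tau$ only lowers $V$, so we may take $\tau=e^{-aK}$ for a large absolute $a$. ∎

## D The lower bounds

### D.1 Proof of Lemma 1

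**Step 1: many candidates for $u$.** Let $\Lambda$ be the lattice of integer vectors orthogonal to the fixed vectors. A *$Q$-box* is a product of $b$ sets of $Q$ consecutive integers. Let $N(Q)$ be the largest number of points of $\Lambda$ in a $Q$-box.

Put $Q_0=\lfloor b^{0.01}\rfloor$. On a $Q_0$-box, the inner products with the fixed vectors take at most $b^{3b/10^4}$ joint values. Translating the largest fiber into $\Lambda$ shows that $N(Q_0)\ge Q_0^{3b/4}$.

Choose $Q\le Q_0$ to maximize $N(Q)Q^{-b/2}$. Since $N(Q)\le Q^b$, we have $Q\ge\sqrt{Q_0}$. Let $\Omega_0$ consist of $N(Q)$ points of $\Lambda$ in one $Q$-box. By maximality, a $\lceil Q/2\rceil$-box contains at most a fraction $(2/3)^{b/2}\le e^{-b/5}$ of $\Omega_0$. The same holds for a residue class modulo any $q\ge2$: subtracting one of its points and dividing by $q$ maps its part of $\Omega_0$ injectively into $\Lambda$, inside a $\lceil Q/2\rceil$-box.

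Call $w\in\mathbb Z^b$ *regular* if:

1. $|w|\ge Q\sqrt b/50$;
2. for each integer $2\le q\le2Q$, more than $b^{0.9}$ entries of $w$ are not divisible by $q$.

Fix $y\in\mathbb Z^b$. If $u'-y$ fails condition 1, all but $b/100$ of its entries are at most $Q/5$ in size. Such $u'\in\Omega_0$ lie in at most $\binom b{\lfloor b/100\rfloor}2^{b/100}\le e^{0.07b}$ boxes of side $\lceil Q/2\rceil$. Those failing condition 2 lie in $e^{o(b)}$ residue classes. So $u'-y$ is regular for all but a fraction $e^{-b/10}$ of $u'\in\Omega_0$.

**Step 2: removing dominant directions.** Put $D=Qb^{0.3}$. Start with $\Omega=\Omega_0$, which lies in a ball of radius $Q\sqrt b$ about some center $c$. Suppose that, for some unit $v$, a fraction at least $e^{-3K}$ of $\Omega$ has $\langle u'-c,v\rangle\ge D$. Keep only these points and move the center to $c+Dv$. The squared radius drops by $D^2$, so this can happen at most $b^{0.4}$ times. The final set has $|\Omega|\ge e^{-o(b)}|\Omega_0|$.

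Let $u$ be the difference of two independent uniform points of $\Omega$. Then $u\in\Lambda$ and $\|u\|_\infty\le Q$. For every fixed $y\in\mathbb Z^b$ and every unit $v$,
$$\Pr[u-y\text{ is not regular}]\le e^{-b/20},\qquad\Pr[|\langle u,v\rangle|\ge2D]\le4e^{-3K}.\tag{D.1}$$

Fix one pair $(h,A)$. Let $\mathcal B$ be the event that $u$ is regular and no $\sigma\in A$ has $\langle h+z(\sigma),u\rangle=0$. It suffices to prove $\Pr[\mathcal B]<e^{-2K}$, since a union bound over the pairs then gives the lemma.

Suppose instead that $\Pr[\mathcal B]\ge e^{-2K}$, and write $\mathbb E'$ for expectation given $\mathcal B$. By (D.1), $\mathbb E'|\langle u,v\rangle|\le3D$ for every unit $v$. Define
$$F_\theta(\sigma)=\mathbb E'\,e^{2\pi\mathrm i\theta\langle h+z(\sigma),u\rangle}.$$
The definition of $\mathcal B$ gives
$$\int_{-1/2}^{1/2}\mathbb E_{\sigma\in A}F_\theta(\sigma)\,d\theta=0.\tag{D.2}$$
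We contradict (D.2) by splitting the integral at $\theta_0=K/(Q\sqrt b)$.

**Step 3: the range $|\theta|>\theta_0$.** Let $\tilde u$ be an independent copy of $u$, also conditioned on $\mathcal B$. Then
$$|\mathbb E_{\sigma\in A}F_\theta|^2\le e^K\,\mathbb E_\sigma|F_\theta|^2\le e^K\,\mathbb E'\prod_i\cos^2\big(\pi\theta(u_i-\tilde u_i)\big).$$
By (D.1), $w=u-\tilde u$ is regular except with probability $e^{2K-b/20}$. Also $\|w\|_\infty\le2Q$. The product is at most $\exp(-\sum_i\|\theta w_i\|^2)$, where $\|\cdot\|$ is the distance to $\mathbb Z$. Let $w$ be regular.

If $|\theta|\le1/(4Q)$, the sum equals $\theta^2|w|^2\ge K^2/2500$.

If $|\theta|>1/(4Q)$, consider nonzero integers $n,n'\in[-2Q,2Q]$ with $\|\theta n\|,\|\theta n'\|<1/(4Q)$. Let $a,a'$ be the integers nearest to $\theta n,\theta n'$. Then $|an'-a'n|<1$, so $a/n=a'/n'$. All such $n$ are therefore multiples of the reduced denominator $q$ of this common fraction. We have $q\ge2$ because $\|\theta\|>1/(4Q)$; if there is no such $n$, take $q=2$. Condition 2 then shows that the sum is at least $b^{0.9}/(4Q)^2\ge K^2$.

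So this range contributes $e^{-\Omega(K^2)}$ to (D.2).

**Step 4: the range $|\theta|\le\theta_0$.** Flipping a bit of $\sigma$ changes $z(\sigma)$ by $\pm e_i$. It therefore changes $F_\theta$ by
$$\pm2\pi\mathrm i\theta\,\mathbb E'\big[u_i\,e^{2\pi\mathrm i\theta\langle h+z(\sigma),u\rangle}\big]+O(\theta^2Q^2).$$
The vector of these expectations has norm $O(D)$. So the squared changes sum to $O(\theta^2D^2+b\theta^4Q^4)=O(K^2b^{-0.4})$. Applying (T4) to real and imaginary parts,
$$|\mathbb E_{\sigma\in A}F_\theta-\mathbb E_\sigma F_\theta|=O(K^{3/2}b^{-0.2}).$$
Moreover,
$$\mathbb E_\sigma F_\theta=\mathbb E'\,e^{2\pi\mathrm i\theta\langle h,u\rangle}\prod_i\cos^2(\pi\theta u_i)=\mathbb E'\,e^{2\pi\mathrm i\theta\langle h,u\rangle-\pi^2\theta^2|u|^2}+O(K^4/b).$$
Extending the Gaussian integral to the whole line costs $e^{-\Omega(K^2)}$. Hence the left side of (D.2) equals
$$\mathbb E'\,\frac{e^{-\langle h,u\rangle^2/|u|^2}}{\sqrt\pi\,|u|}+\frac{O(b^{-0.17})}{Q\sqrt b}.$$
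A regular $u$ has $|\langle h,u\rangle|/|u|\le50(\log b)^{1/4}$ and $|u|\le Q\sqrt b$. The first term is thus at least $b^{-o(1)}/(Q\sqrt b)$, which contradicts (D.2). ∎

### D.2 Proof of Theorem 2

**The pool.** Let $b_0$ be a large power of $4$. For $l\ge1$, set
$$g_l=2^{b_{l-1}^5},\qquad b_l=4^{g_l^8},\qquad H_l=g_l\sqrt{b_l}.$$
Let $T$ be the largest index with $b_T\le(\log d)^{1/5}$. Then $T=\Theta(\log^*d)$. We may assume that $b_T$ divides $d$: give each leftover coordinate a single basis-vector point with target zero, and ignore those points.

Partition $[d]$ into nested blocks of sizes $b_1,\dots,b_T$. The pool has one point for each tuple $p=(a,\sigma_1,\dots,\sigma_T)$, where $a\in[d]$ and $\sigma_l\in\{0,1\}^{2b_l}$. Its feature vector is $x=x^{(T)}$, where
$$x^{(l)}=e_a+\sum_{i\le l}z(\sigma_i)/H_i$$
and $z(\sigma_i)$ is placed on the block of size $b_i$ containing $a$. The following facts are immediate from the parameters.

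- $|x^{(l)}|\le2$ and $|x-x^{(l)}|\le e^{-b_l^4}$.
- $H_lx^{(l)}=H_lx^{(l-1)}+z(\sigma_l)$ is an integer vector with entries at most $b_l$ in size.
- $\|H_lx^{(l-1)}\|_1\le2\sqrt{b_{l-1}}\,H_l\le\sqrt{b_l}\,(\log b_l)^{1/4}$.

Let $\mu$ be the uniform distribution on the pool, and rescale the risk to $\mathcal R(\theta)=d\,\mathbb E_\mu(\langle x,\theta\rangle-y)^2$. The noise is centered given $a$, so $d\,\mathbb E_\mu xx^\top\succeq I$.

**A neglected scale.** Take a balanced rule with $m\le Cd$, where $C=10^{-6}T$. Let $\kappa(p)=\sum_j\nu_j(p)/(d\mu(p))$, so that $\mathbb E_\mu\kappa\le C$.

The intervals $\big(\exp(b_l^{0.01}/2),\exp(b_l^4)\big]$ are disjoint. So for some $l>T/2$, the expected number of draws with $\kappa$ in the $l$-th interval is at most $2\cdot10^{-6}d$. Fix this $l$, and put $b=b_l$ and $K=b^{0.01}$. For large $d$ we have $b\ge\max(40C,\log^*d)$.

Call a point *light*, *medium* or *heavy* according as $\kappa$ lies below, in or above this interval. By Markov's inequality, $\mu(\text{heavy})\le Ce^{-b^4}$.

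A point belongs to the block of size $b$ that contains its index $a$. At least half of these $d/b$ blocks receive, in expectation, at most $4Cb$ draws and at most $8\cdot10^{-6}b$ medium draws. Call these blocks *exposed*.

**Failure in one block.** Fix an exposed block $\beta$. Let $p_j$ be the probability that draw $j$ is a non-heavy point of $\beta$. At most $8Cb\le e^K$ draws have $p_j>1/2$. Each of them falls into one of two cases.

*Case 1: the draw is a medium point of $\beta$ with probability at least $1/4$.* There are at most $b/10^4$ such draws. On $\beta$, the vector $H_lx^{(l)}$ takes at most $e^{3b}$ values. Choose a value that this draw takes with probability at least $e^{-4b}$, and use it as a fixed vector in Lemma 1.

*Case 2: otherwise, the draw is a light point of $\beta$ with probability at least $1/4$.* The block has $n_0\le b4^b$ prefixes $(a,\sigma_1,\dots,\sigma_{l-1})$. One of them carries light probability at least $1/(4n_0)$. Together with this prefix, any single seed $\sigma_l$ carries light probability at most $e^{K/2}b/(n_04^b)$.

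Let $A_j$ be the set of seeds that carry at least $1/(8n_04^b)\ge e^{-4b}$. These seeds together carry at least $1/(8n_0)$. So $A_j$ has density at least $e^{-K/2}/(8b)\ge e^{-K}$. Let $h_j=H_lx^{(l-1)}$ for this prefix.

Lemma 1 now gives a unit vector $u_\beta$ supported on $\beta$. Let $Z_\beta$ be the set of non-heavy points of $\beta$ with $\langle x^{(l)},u_\beta\rangle\ne0$. A draw with $p_j>1/2$ avoids $Z_\beta$ with probability at least $e^{-4b}$. Any other draw avoids it with probability at least $1-p_j\ge e^{-2p_j}$. By independence,
$$\Pr[\text{no draw lies in }Z_\beta]\ge q:=e^{-40Cb^2}.\tag{D.3}$$

**Failure in many blocks.** The sets $Z_\beta$ are disjoint. So the events in (D.3) are pairwise negatively correlated, because $1-s-t\le(1-s)(1-t)$ for each draw. Since $q\ge e^{-b^3}$, we have $qd/b\to\infty$. By Chebyshev's inequality, with probability $1-o(1)$ at least $qd/(4b)$ of the sets $Z_\beta$ receive no draw.

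**The targets.** Give the exposed blocks independent uniform signs $s_\beta$, and put $\theta^\circ=\sum_\beta s_\beta u_\beta$. Let $y=s_\beta\langle x^{(l)},u_\beta\rangle$ on $Z_\beta$, and $y=0$ elsewhere.

Every non-heavy point has $y=\langle x^{(l)},\theta^\circ\rangle$. The vectors $u_\beta$ are orthonormal, so
$$\mathbb E_s\,\mathcal R(\theta^\circ)\le d\big(e^{-2b^4}+4Ce^{-b^4}\big).$$
Hence $\mathrm{OPT}\le\mathcal R(\theta^\circ)\le de^{-b^4/2}$ with probability $1-o(1)$.

Given the draws, $\hat\theta$ is independent of the signs of the blocks whose set $Z_\beta$ received no draw. With probability $1-o(1)$, at least a third of those blocks have $s_\beta\langle\hat\theta,u_\beta\rangle\le0$. Then $|\hat\theta-\theta^\circ|^2\ge qd/(12b)$. Since $\sqrt{\mathcal R(\hat\theta)}\ge|\hat\theta-\theta^\circ|-\sqrt{\mathcal R(\theta^\circ)}$,
$$\mathcal R(\hat\theta)\ge de^{-b^3}/(48b)>b\cdot\mathrm{OPT}\ge(\log^*d)\,\mathrm{OPT}.$$
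By averaging, some fixed choice of signs makes this hold with probability at least $0.9$. ∎

### D.3 Proof of Theorem 3

Use the same construction with a single scale: $b=\lceil\ell^{300}\rceil$, $H_1=1$ and $x=e_a+z(\sigma)$. Then $d\,\mathbb E_\mu xx^\top=(1+b/2)I$ and $|x|^2\le b+3$, so $\omega\le3d\mu$.

Here $K=b^{0.01}\ge\ell^3$. The inflation bound gives $\kappa\le3e^{\ell^2}\le e^{K/2}$, so every point is light. With $C=O(\log d/\ell^{601})$ we have $8Cb\le e^K$. The proof of (D.3) therefore applies, with $h_j=e_a$ and no fixed vectors, and gives $q=e^{-40Cb^2}=d^{-o(1)}$.

The targets defined above now satisfy $y=\langle x,\theta^\circ\rangle$ at every point, so $\mathrm{OPT}=0$. As before, $\hat\theta\ne\theta^\circ$ with probability $1-o(1)$, and then $\mathcal R(\hat\theta)>0$. Fix the signs by averaging. ∎
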